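\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Universality of nonnegative neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which activation functions make neural networks with nonnegative weights and nonnegative biases universal approximators. For an arbitrary set of continuous activation functions on $[0,\infty)$, there are only two obstructions to approximating all continuous nonnegative monotonic mappings: the functions are all weakly scalable at one common factor, or they are all monotonic and convex with respect to one common power mean of order $p\in[0,1]$. In particular, each of Swish, Mish, and GELU is universal for monotonic mappings without a single negative parameter. If neither obstruction occurs and the activation functions both rise and fall, then all continuous nonnegative mappings can be approximated. More generally, we compute the largest dynamic range of outputs on which universality holds. For smooth activation functions, negative biases can be removed from threshold circuits at a logarithmic cost in depth, and the logarithm is needed in general. As applications, we prove a converse to the uniqueness results of nonlinear Perron-Frobenius theory, and we show that the encoder of an accurate weakly scalable autoencoder can be replaced by one affine mapping.
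\end{abstract}

\section{Introduction}\label{intro}

A neuron ordinarily tests whether a signal is large by subtracting a threshold from it. A network in which all weights, biases, and signals are nonnegative cannot subtract. Such networks are nevertheless of interest, because they represent data by additive parts \cite{Lee}, and because hardware based on conductances or light intensities supplies only nonnegative quantities \cite{Kendall,Becker}. We ask how much is lost by this restriction.

Our starting point is the study of Piotrowski, Cavalcante, and Gabor \cite{PCG}. They observed that most common activation functions are monotonic and weakly scalable on $[0,\infty)$, that is, $\sigma(\rho t)\le\rho\sigma(t)$ for all $\rho\ge1$. Networks with nonnegative weights and biases inherit both properties, and nonlinear Perron-Frobenius (PF) theory \cite{LN} then severely restricts their fixed points. They also noted that Swish, Mish, and GELU are not weakly scalable, and they left open the description of exact and approximate fixed points outside the weakly scalable class. This raises a basic question. Is weak scalability the reason why nonnegative networks are limited, or only one of many restrictions caused by the absence of subtraction?

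For unconstrained shallow networks, the analogous question is settled by the theorem of Leshno, Lin, Pinkus, and Schocken \cite{Leshno}: a continuous activation function is universal if and only if it is not a polynomial. With nonnegative weights and monotonic activation functions, only monotonic mappings can be represented \cite{Wang}. Universality within this class was proved by Daniels and Velikova \cite{DV}, with three hidden layers of threshold units by Mikulincer and Reichman \cite{MR}, and for activation functions saturating on alternating sides by Sartor, Sinigaglia, and Susto \cite{Sartor}. All these constructions use negative biases to place the thresholds. For networks with no negative quantities at all, the experiments in \cite{Becker} point to the importance of activation functions with both increasing and decreasing parts. We are not aware of an earlier universality criterion for these networks.

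We give such a criterion for every set of continuous activation functions, with no assumption of smoothness or monotonicity and with no skip connections. Apart from weak scalability at some factor, the only obstruction is a one-parameter family of convexity properties, which joins ordinary convexity to the log-log convexity of posynomials \cite{CGP}. The paper is organized as follows.
\begin{enumerate}
\item Section \ref{kc} defines a number $\kappa(\Sigma)\in[1,\infty]$ by explicit scalar inequalities for the set $\Sigma$ of activation functions.
\item Section \ref{univ} proves the main result, Theorem \ref{main}: $\kappa(\Sigma)$ is the largest dynamic range of outputs on which the networks are universal. A necessary and sufficient condition for deep monotonic networks with real biases follows as a special case.
\item Section \ref{depth} shows that negative biases can be traded for a logarithmic factor in depth, and that bounded depth cannot suffice for Swish, Mish, or GELU.
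\item Section \ref{app} characterizes the activation functions that permit multistability, and compares autoencoders inside and outside the scope of PF theory.
\item Section \ref{frd} lists questions that remain open.
\end{enumerate}

\section{Key concepts}\label{kc}

We write $\R_+=[0,\infty)$. For vectors, $x\le y$ and $x\ll y$ denote coordinatewise weak and strict inequality, $\one$ is the vector of ones, and $x_+$ is the coordinatewise positive part. A mapping is \emph{monotonic} if it preserves $\le$. Thompson's metric on positive vectors is $d_T(x,y)=\max_i|\log(x_i/y_i)|$.

\begin{definition}\label{nn}
Let $\Sigma$ be a nonempty set of continuous functions $\R_+\to\R_+$. A \emph{$\Sigma$-network} of depth $n\ge0$ is a mapping
\[
T=A_n\circ\sigma_n\circ A_{n-1}\circ\dots\circ\sigma_1\circ A_0\colon\R^k_+\to\R^m_+,
\]
where each $A_i(x)=W_ix+b_i$ has a nonnegative matrix $W_i$ and a nonnegative bias $b_i$, and each $\sigma_i$ applies a function from $\Sigma$ to each coordinate. The \emph{width} is the largest number of coordinates of any $\sigma_i$. We call $\Sigma$ \emph{mixed} if its members are neither all nondecreasing nor all nonincreasing.
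\end{definition}

Networks can be composed, and networks of equal depth can be run in parallel. For $s,t\ge0$ and $0<\lambda<1$, the power means are
\[
M_{p,\lambda}(s,t)=\big((1-\lambda)s^p+\lambda t^p\big)^{1/p}\quad(0<p\le1),\qquad M_{0,\lambda}(s,t)=s^{1-\lambda}t^\lambda .
\]
They act on vectors coordinatewise.

\begin{definition}\label{props}
A continuous mapping $f\colon\R^k_+\to\R^m_+$ is
\begin{enumerate}
\item \emph{weakly scalable at} $\rho>1$ if $f(x)\le\rho f(y)$ whenever $x\le\rho y$ and $y\le\rho x$;
\item \emph{$p$-convex}, where $p\in[0,1]$, if it is monotonic and $f(M_{p,\lambda}(x,y))\le M_{p,\lambda}(f(x),f(y))$ for all $x,y,\lambda$.
\end{enumerate}
We say that $\Sigma$ has one of these properties if all its members have it, with the same $\rho$ or $p$.
\end{definition}

For monotonic $f$, the first property reads $f(\rho x)\le\rho f(x)$. Thus the class $(A_{0,1,2})$ of \cite{PCG} consists of the monotonic mappings that are weakly scalable at every $\rho>1$. Convexity with respect to means is classical \cite{NP}. A positive nondecreasing scalar function $u$ is $p$-convex precisely when the function
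\begin{equation}\label{U}
U(s)=u(s^{1/p})^p\quad(p\ne0,\ s>0),\qquad U(s)=\log u(\exp s)\quad(p=0,\ s\in\R)
\end{equation}
is convex.

\begin{definition}\label{kappa}
The \emph{dynamic range} of $\Sigma$ is $\kappa(\Sigma)=1$ if $\Sigma$ is $p$-convex for some $p\in[0,1]$. Otherwise it is
\[
\kappa(\Sigma)=\inf\{\rho>1:\ \Sigma\text{ is weakly scalable at }\rho\},\qquad\inf\emptyset=\infty .
\]
\end{definition}

\begin{lemma}\label{inherit}
\leavevmode
\begin{enumerate}
\item If $\Sigma$ is weakly scalable at $\rho$, or $p$-convex, then so is every $\Sigma$-network.
\item $\kappa(\Sigma)=1$ if and only if $\Sigma$ is $p$-convex for some $p\in[0,1]$ or weakly scalable at every $\rho>1$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{pinherit}. \end{proof}

\section{Universality of $\Sigma$-networks}\label{univ}

The following theorem is our main result. We use the convention $1/\infty=0$.

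\begin{theorem}\label{main}
Let $\Sigma$ be any nonempty set of continuous functions $\R_+\to\R_+$, let $k,m\ge1$, and let $1<R\le\infty$.
\begin{enumerate}
\item Every continuous monotonic mapping $[0,1]^k\to[1/R,1]^m$ is a uniform limit of $\Sigma$-networks if and only if $R\le\kappa(\Sigma)$.
\item Every continuous mapping $[0,1]^k\to[1/R,1]^m$ is a uniform limit of $\Sigma$-networks if and only if $R\le\kappa(\Sigma)$ and $\Sigma$ is mixed.
\end{enumerate}
\end{theorem}

Inputs and outputs can be rescaled. Hence $\kappa(\Sigma)=\infty$ is necessary and sufficient for approximating all continuous monotonic mappings $\R^k_+\to\R^m_+$ on compact sets. The proof of sufficiency has three steps.
\begin{enumerate}
\item We show that some composition of smoothed activation functions is, at some point, both strictly concave and expanding in Thompson's metric (Proposition \ref{key}). This is where all obstructions are classified.
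\item We turn this composition into a scalar mapping with a repelling fixed point between two attracting ones (Proposition \ref{bistable}).
\item We use the repelling fixed point in place of a negative bias (Lemma \ref{gates}), and then enlarge the ratio of the two output levels (Lemma \ref{amplifier}).
\end{enumerate}

\subsection{Construction of a bistable mapping}

As in \cite{Leshno}, we first smooth the activation functions. For $\sigma\in\Sigma$, the \emph{units} of $\sigma$ are the functions
\[
u(t)=\gamma+\sigma(t)\quad\text{if }\sigma\in C^2(\R_+),\qquad
u(t)=\gamma+\int_0^\infty\sigma(t+b)\eta(b)\,db\quad\text{otherwise},
\]
where $\gamma>0$ and $\eta$ is a smooth probability density with compact support in $(0,\infty)$. Units are positive and $C^2$ on $\R_+$, and $\sigma$ is a locally uniform limit of its units. Conversely, Riemann sums show that each unit is a locally uniform limit of $\Sigma$-networks of depth one. Let $\overline\Sigma$ consist of $\Sigma$ and all the units. Composition preserves locally uniform convergence of continuous mappings, which gives the following fact.

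\begin{fact}\label{smooth}
Every $\overline\Sigma$-network is a locally uniform limit of $\Sigma$-networks. If $\Sigma\subset C^2(\R_+)$, it is a $\Sigma$-network of the same depth and width.
\end{fact}

Let $\mathcal G$ be the set of finite compositions of units and of maps $t\mapsto at+b$ with $a>0$ and $b\ge0$. To $g\in\mathcal G$ and $t>0$ we assign the pair
\[
(e,c)=\Big(\frac{tg'(t)}{g(t)},\ \frac{t^2g''(t)}{g(t)}\Big),
\]
and we let $\mathcal J$ be the set of all these pairs. The function $s\mapsto g(ts)/g(t)$ belongs to $\mathcal G$, fixes $1$, and has first and second derivatives $e$ and $c$ there. By the chain rule, $\mathcal J$ is therefore closed under the associative product
\[
(e_1,c_1)*(e_2,c_2)=(e_1e_2,\ c_1e_2^2+e_1c_2).
\]
The affine maps show that $(\lambda,0)\in\mathcal J$ for $0<\lambda\le1$.

\begin{proposition}\label{key}
If $\kappa(\Sigma)>1$, then $\mathcal J$ contains a pair with $e>1$ and $c<0$.
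\end{proposition}
\begin{proof}
\emph{Part 1: some pair has $e>1$.} Otherwise no pair has $e<-1$ either, as one sees by squaring. Then $s\mapsto\log u(\exp s)$ is $1$-Lipschitz for every unit $u$. So the units, and in the limit the members of $\Sigma$, are weakly scalable at every $\rho$. This contradicts $\kappa(\Sigma)>1$.

Suppose now that the proposition fails. Then
\[
q=\inf\Big\{\frac{c}{e(e-1)}:\ (e,c)\in\mathcal J,\ e>1\Big\}
\]
lies in $[0,\infty)$. We show that this also forces $\kappa(\Sigma)=1$.

\emph{Part 2: the bound extends to all positive $e$.} We claim that
\begin{equation}\label{jet}
c\ge q\,e(e-1)\qquad\text{for all }(e,c)\in\mathcal J\text{ with }e>0 .
\end{equation}
Take a pair $(e_0,re_0(e_0-1))\in\mathcal J$ with $e_0>1$; here $r\ge q$ can be chosen arbitrarily close to $q$. By induction, its $n$-th power is
\begin{equation}\label{power}
(L,\ rL(L-1))\in\mathcal J,\qquad L=e_0^n .
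\end{equation}
For large $n$ we have $eL>1$. The definition of $q$, applied to $(e,c)*(L,rL(L-1))$, gives
\[
cL^2+erL(L-1)\ge q\,eL(eL-1).
\]
Dividing by $L^2$ and letting $n\to\infty$ yields $c+er\ge qe^2$. Letting $r\to q$ proves \eqref{jet}.

\emph{Part 3: all units are nondecreasing.} Let $(e,c)\in\mathcal J$ with $e<0$, and let $(\lambda,\nu)\in\mathcal J$ with $\lambda>0$. The product $(e,c)*(\lambda,\nu)*(e,c)$ has first entry $\lambda e^2>0$, so \eqref{jet} gives
\[
c\lambda^2e^2+\nu e^3+\lambda ec\ \ge\ q\lambda e^2(\lambda e^2-1).
\]
First take $\nu=0$, divide by $\lambda$, and let $\lambda\to0$. This gives $c\le-qe$. Next take for $(\lambda,\nu)$ the pair \eqref{power}, divide by $L^2e^2$, and let $n\to\infty$ and then $r\to q$. This gives $c\ge qe^2-qe$. The two bounds force $q=0$ and $c=0$.

Thus a unit $u$ has $u''=0$ wherever $u'<0$. On a component of $\{t>0:u'(t)<0\}$ the derivative is then a negative constant, so by continuity the component is all of $(0,\infty)$. This is impossible because $u$ is positive.

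\emph{Part 4: identification of the obstruction.} If a unit has $u'(t)=0$ at some $t>0$, then $t$ minimizes $u'$, so $u''(t)=0$. Hence $c\ge qe(e-1)$ holds for every unit at every $t>0$. Put $p=1-q\le1$ and define $U$ by \eqref{U}, also when $p<0$. With $(e,c)$ evaluated at $t=s^{1/p}$, or at $t=\exp s$ if $p=0$, differentiation gives
\begin{equation}\label{Upp}
\frac{sU'}{U}=e,\quad\frac{s^2U''}{U}=\frac{c-(1-p)e(e-1)}{p}\quad(p\ne0),\qquad U''=c-e(e-1)\quad(p=0).
\end{equation}
If $0\le p\le1$, then $U$ is convex. So all units are $p$-convex, and in the limit $\Sigma$ is $p$-convex. If $p<0$, then $U$ is positive and concave on $(0,\infty)$. Each tangent line is then nonnegative at $0$, which means $sU'\le U$. So every unit has $0\le e\le1$ everywhere, and $\Sigma$ is weakly scalable at every $\rho$, as in Part 1. In both cases $\kappa(\Sigma)=1$.
\end{proof}

\begin{proposition}\label{bistable}
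If $\kappa(\Sigma)>1$, there are $g\in\mathcal G$ and $0<\alpha<1<\beta$ such that $g'>0$ on $[\alpha,\beta]$, the fixed points of $g$ in $[\alpha,\beta]$ are exactly $\alpha,1,\beta$, and
\[
g'(\alpha)<1,\qquad g'(1)>1,\qquad g'(\beta)<1 .
\]
\end{proposition}
\begin{proof}
By Proposition \ref{key}, there are $h\in\mathcal G$ and $t_1>0$ such that $\Delta(t)=th'(t)-h(t)$ satisfies $\Delta(t_1)>0$ and $\Delta'(t_1)=t_1h''(t_1)<0$. Since $\Delta(0)\le0$, the function $\Delta$ has a last zero in $[0,t_1)$. Choose $t_0$ slightly to the right of it, so that $\Delta>0$ on $I=[t_0,t_1]$ and $\Delta(t_0)<\Delta(t_1)$. Then $h'>0$ on $I$. The maximum $\mu$ of $\Delta$ on $I$ exceeds both endpoint values, so it is attained at an interior point $t_*$.

For a bias $b>0$, put
\[
\phi_b(t)=\frac{h(t)+b}{t},\qquad\text{so that}\qquad\phi_b'(t)=\frac{\Delta(t)-b}{t^2}.
\]
The derivative $\phi_\mu'$ is nonpositive on $I$ and negative near both endpoints. Hence $\phi_\mu(t_0)>\phi_\mu(t_*)>\phi_\mu(t_1)$. For $b$ slightly smaller than $\mu$, we therefore have
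\[
\phi_b(t_0)>\phi_b(t_*)>\phi_b(t_1),\qquad\phi_b'(t_*)>0 .
\]
Fix such a $b$. By Sard's theorem, we can move $t_*$ slightly, keeping these inequalities, so that $\lambda=\phi_b(t_*)$ is a regular value of $\phi_b$ on $I$. By the intermediate value theorem, $\phi_b$ takes the value $\lambda$ on both sides of $t_*$. At the nearest such points $t_-<t_*<t_+$ its derivative is negative. Set
\[
g(s)=\frac{h(t_*s)+b}{\lambda t_*},\qquad\alpha=\frac{t_-}{t_*},\qquad\beta=\frac{t_+}{t_*}.
\]
All the assertions follow from $h'>0$ on $I$ and $g(s)/s=\phi_b(t_*s)/\lambda$.
\end{proof}

\subsection{Construction of threshold gates}

In this subsection $\kappa(\Sigma)>1$, and $g,\alpha,\beta$ are as in Proposition \ref{bistable}. We sharpen a signal by iterating near a repelling fixed point, an idea that goes back to von Neumann \cite{vN} and was used for monotone formulas by Valiant \cite{Valiant}. Put $\tau=\frac12\min\{1-\alpha,\ \beta-1,\ (\beta-\alpha)/\beta\}$ and
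\[
\psi_n(z)=\frac{g^n(1+\tau z)-\alpha}{\beta-\alpha},\qquad z\in[-2,2],
\]
where $g^n$ is the $n$-th iterate. The function $\psi_n$ takes values in $[0,1]$.

Consider an orbit of $g$ in $[\alpha,\beta]\setminus\{1\}$. Its distance from $1$ grows geometrically until it leaves a fixed neighborhood of $1$. After a bounded number of further steps, it approaches $\alpha$ or $\beta$ geometrically. So there is a constant $C_0$ such that, for $\delta,\eps\in(0,1]$,
\begin{equation}\label{rate}
|\psi_n(z)-1_{\{z>0\}}|\le\eps\qquad\text{whenever }\delta\le|z|\le2\text{ and }n\ge C_0\log\frac{2}{\delta\eps}.
\end{equation}

\begin{definition}
A \emph{circuit} is a layered feedforward arrangement of gates $\xi\mapsto\psi(w\cdot\xi-\theta)$ with input in $[0,1]^k$, where $w\ge0$, $\|w\|_1\le1$, and $|\theta|\le1$. The gate function $\psi\colon[-2,2]\to[0,1]$ is the same throughout each layer, and the output consists of the values of the last layer. In a \emph{threshold circuit}, $\psi(z)=1_{\{z>0\}}$.
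\end{definition}

The bias $-\theta$ of a gate may be negative. The next lemma removes it.

\begin{lemma}\label{gates}
Let $\mathcal C$ be a circuit whose layers use $\psi_{n_1},\dots,\psi_{n_d}$. Then $\alpha\one+(\beta-\alpha)\mathcal C$ agrees on $[0,1]^k$ with a $\overline\Sigma$-network of the same width, whose depth is $n_1+\dots+n_d$ times the depth of $g$.
\end{lemma}
\begin{proof}
Represent the gate values $\xi$ of each layer by $y=\alpha\one+(\beta-\alpha)\xi$. A gate of the next layer is then represented by an iterate of $g$ applied to
\[
1+\tau(w\cdot\xi-\theta)=\frac{\tau}{\beta-\alpha}\,w\cdot y+\Big(1-\tau\theta-\frac{\tau\alpha\|w\|_1}{\beta-\alpha}\Big).
\]
The weights are nonnegative, and the bias is at least $1-\tau\beta/(\beta-\alpha)>0$. In the first layer the argument is $\tau w\cdot x+(1-\tau\theta)$, which also has nonnegative coefficients. All gates of a layer are represented by networks of equal depth, so they can be run in parallel.
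\end{proof}

The ratio $\beta/\alpha$ may be close to $1$. We now show that it can be raised to any value below $\kappa(\Sigma)$.

\begin{lemma}\label{amplifier}
For $1<R<\kappa(\Sigma)$, there is a scalar $\Sigma$-network $H$ of width at most one with $H(\alpha)=1/R$ and $H(\beta)=1$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of ratios $H(\beta)/H(\alpha)$ over networks of width at most one with $H(\alpha),H(\beta)>0$. It contains $1$ and $\beta/\alpha$. Adding a growing bias moves a ratio continuously toward $1$, so $\mathcal R$ is an interval. Rescaling $H$ and applying $\sigma\in\Sigma$ shows that, for $s,t,\gamma>0$,
\begin{equation}\label{closed}
\frac st\in\mathcal R\quad\Longrightarrow\quad\frac{\sigma(s)+\gamma}{\sigma(t)+\gamma}\in\mathcal R .
\end{equation}
It suffices to prove $\sup\mathcal R\ge\kappa(\Sigma)$, so assume that $\rho=\sup\mathcal R$ is finite.

Suppose that $1/\rho<s/t<\rho$ and $\sigma(s)>\rho\sigma(t)$. By \eqref{closed}, $s/t\notin\mathcal R$. Hence $s<t$ and $t/s\in\mathcal R$. Applying \eqref{closed} to $t/s$ with a small $\gamma$ gives an element of $\mathcal R$ below $1/\rho$. Since $\mathcal R$ is an interval, it then contains $s/t$, a contradiction. By continuity, $\Sigma$ is weakly scalable at $\rho$. Therefore $\rho\ge\kappa(\Sigma)$.
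\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part 1: necessity.} The inequalities in Definition \ref{props} pass to networks by Lemma \ref{inherit}, and then to their limits on $[0,1]^k$. Let $R>\kappa(\Sigma)$, and consider targets that depend only on the first coordinate. If $\Sigma$ is $p$-convex, no target with $f(1/2)<f(M_{p,1/2}(1/2,1))=f(1)$ can be approximated. Otherwise $\Sigma$ is weakly scalable at some $\rho<R$, and no target with $f(1/\rho)=1/R$ and $f(1)=1$ can be approximated. In both cases the target can be chosen continuous and monotonic with values in $[1/R,1]$. Finally, if $\Sigma$ is not mixed, then each network preserves or reverses the order, and so does each limit.

\emph{Part 2: monotonic targets.} Let $R\le\kappa(\Sigma)$. It suffices to approximate $r+(1-r)f$, where $1/R<r<1$ and $f\colon[0,1]^k\to[0,1]$ is continuous and monotonic, since we may then let $r\to1/R$. Several output coordinates are treated in parallel, with the same parameters. We use a soft version of the three-layer threshold construction in \cite{MR}.

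By Lemma \ref{amplifier}, fix $H$ with $H(\alpha)=r$ and $H(\beta)=1$, and put $B=\max_{[\alpha,\beta]}|H-r|$. Given an integer $N$, choose an integer $M$ such that $|f(x)-f(y)|<1/N$ whenever $\|x-y\|_\infty\le1/M$. Let $G=\{0,1/M,\dots,1\}^k$. For $y\in G$, $1\le i\le k$, and $1\le j\le N$, define the gates
\begin{align*}
\xi_{y,i}&=\psi_n\Big(x_i-y_i+\frac1{2M}\Big),\\
\zeta_y&=\psi_n\Big(\frac1k\sum_{i}\xi_{y,i}-1+\frac1{2k}\Big),\\
\chi_j&=\psi_n\Big(\frac1{|G|}\sum_{y\in G:\ f(y)\ge j/N}\zeta_y-\frac1{2|G|}\Big).
\end{align*}
All gate values lie in $[0,1]$. By \eqref{rate}, the following limits hold as $n\to\infty$, uniformly on the indicated sets of inputs $x$.
\begin{itemize}
\item $\zeta_y\to1$ if $x\ge y$, and $\zeta_y\to0$ if $x_i\le y_i-1/M$ for some $i$.
\item $\chi_j\to1$ if $f(x)\ge(j+1)/N$. Indeed, rounding $x$ down gives a point $y\in G$ with $y\le x$ and $f(y)\ge j/N$.
\item $\chi_j\to0$ if $f(x)\le(j-1)/N$. Indeed, if $f(y)\ge j/N$ and $x_i>y_i-1/M$ for all $i$, then $f(x)\ge f(\min\{x,y\})>(j-1)/N$.
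\end{itemize}
By Lemma \ref{gates}, the function
\[
T_n=\frac1N\sum_{j=1}^N H\big(\alpha+(\beta-\alpha)\chi_j\big)
\]
agrees on $[0,1]^k$ with a $\overline\Sigma$-network. For a given $x$, the summands with $j\le Nf(x)-1$ tend to $1$, and their number lies between $Nf(x)-2$ and $Nf(x)$. Those with $j\ge Nf(x)+1$ tend to $r$. At most two summands remain. Therefore
\[
\limsup_{n\to\infty}\ \sup_{x\in[0,1]^k}|T_n(x)-r-(1-r)f(x)|\le\frac{2+2B}{N}.
\]
The constant $B$ does not depend on $N$, so Fact \ref{smooth} completes this part.

\emph{Part 3: arbitrary targets.} Suppose in addition that $\Sigma$ is mixed. Then one unit has positive derivative on some compact interval, and one unit has negative derivative on some compact interval. Composing them with nonnegative affine maps gives depth-one $\overline\Sigma$-networks $u_+,u_-$ that map $[0,1]$ into itself and satisfy $u_+'\ge a$ and $u_-'\le-a$ there, for some $a>0$. The network $\Lambda(x)=(u_+(x_i),u_-(x_i))_{i=1}^k$ then satisfies
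\[
\|(\Lambda(x)-\Lambda(y))_+\|_\infty\ge a\|x-y\|_\infty\qquad(x,y\in[0,1]^k).
\]
We may assume that the target $f$ is Lipschitz. By Fact \ref{extend}, $f=F\circ\Lambda$ for a continuous monotonic $F\colon[0,1]^{2k}\to[1/R,1]^m$. Now apply Part 2 to $F$ and use Fact \ref{smooth}.
\end{proof}

\subsection{Examples and comparison with earlier conditions}

\begin{corollary}\label{swish}
Let $\sigma$ be Swish, Mish, or GELU, restricted to $\R_+$. Then $\{\sigma\}$-networks approximate every continuous monotonic mapping $\R^k_+\to\R^m_+$ uniformly on compact sets.
\end{corollary}
\begin{proof}
We have $\sigma(t)=t\phi(t)$, where $\phi(t)$ is, respectively, $1/(1+\exp(-t))$, $\tanh\log(1+\exp t)$, or the standard normal distribution function. In each case $\phi$ increases strictly to $1$, and $t(1-\phi(t))\to0$. Strict increase rules out weak scalability at any $\rho$.

For $0<p\le1$, the function $\sigma(s^{1/p})^p-s$ is negative on $(0,\infty)$ and tends to $0$ at both ends, so it is not convex. For $p=0$, the function $\log\sigma(\exp s)-s$ is bounded and nonconstant on $\R$, so it is not convex. Hence $\kappa(\{\sigma\})=\infty$.
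\end{proof}

These three functions are increasing bijections of $\R_+$. The corollary therefore also holds if $\sigma$ is applied in the output layer, as in \cite{PCG}: one approximates $\sigma^{-1}\circ f$.

\begin{example}
A bounded nonconstant function is never $p$-convex. This helps to evaluate $\kappa$ in the following cases.
\begin{enumerate}
\item Every set of concave functions, such as the lists (L1) and (L2) in \cite{PCG}, has $\kappa=1$. So does every set of nondecreasing convex functions.
\item The set $\{t^2,\tanh t\}$ has $\kappa=\infty$, although each member alone has $\kappa=1$. In contrast, $\{t^2,\sqrt t\}$ is $0$-convex and has $\kappa=1$.
\item The Hill function $t^a/(1+t^a)$ has $\kappa=1$ for $0<a\le1$ and $\kappa=\infty$ for $a>1$. The function $\sin^2t$ is mixed and has $\kappa=\infty$, so it is universal for all continuous nonnegative mappings. In both cases with $\kappa=\infty$, weak scalability fails at every $\rho$ for small $t$.
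\item For $1<R<\infty$, the function $\min\{\max\{t^2,1\},R\}$ has $\kappa=R$. Thus every value in $[1,\infty]$ occurs.
\item No value of $p$ can be omitted from Definition \ref{kappa}. Take $\{(t^p-1)_+^{1/p},(t^p+1)^{1/p}\}$ for $p>0$, and $\{t^2,\sqrt t\}$ for $p=0$. This set is $p$-convex and is not weakly scalable at any $\rho$. For $t>1$ both members satisfy $c=(1-p)e(e-1)$, the first with $e>1$ and the second with $0<e<1$. By \eqref{Upp}, the set is not $p'$-convex for any $p'\ne p$.
\end{enumerate}
\end{example}

Theorem \ref{main} also settles the setting of \cite{DV,MR,Sartor} for continuous activation functions when depth is unrestricted. No saturation is needed.

\begin{corollary}
Let $\Sigma_0$ be a set of continuous nondecreasing functions $\R\to\R$. Networks with activation functions in $\Sigma_0$, nonnegative weights, and real biases approximate every continuous monotonic function on $[0,1]^k$ if and only if the members of $\Sigma_0$ are neither all convex nor all concave.
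\end{corollary}
\begin{proof}
Such networks inherit convexity and concavity, which gives necessity. For sufficiency, let $\Sigma$ consist of the functions $u_\theta(t)=\sigma(\theta+t)-\sigma(\theta)$ with $\sigma\in\Sigma_0$ and $\theta\in\R$. It is enough to show that $\kappa(\Sigma)=\infty$.

Weak scalability of $\Sigma$ at $\rho$ would give $\sigma(\theta+t)\ge(1-1/\rho)\sigma(\theta)+\sigma(\theta+\rho t)/\rho$ for all $\theta$ and all $t\ge0$. By continuity, every $\sigma$ would be concave.

Suppose that $\Sigma$ is $p$-convex. If $p>0$, then $u_\theta(0)=0$ implies that $u_\theta(t)/t$ is nondecreasing. If $p=0$, the same holds at each point $\theta$ of differentiability of $\sigma$. Indeed, either $u_\theta=0$, or $\log u_\theta(\exp s)-s$ is convex and bounded above as $s\to-\infty$. Such points $\theta$ are dense, so by continuity the conclusion holds for all $\theta$. In both cases every $\sigma$ would be convex.
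\end{proof}

\section{Depth of universal $\Sigma$-networks}\label{depth}

The construction is efficient for smooth activation functions. We say that a threshold circuit has \emph{margin} $\delta$ on $X\subset[0,1]^k$ if $|w\cdot\xi-\theta|\ge\delta$ at every gate, for every input in $X$.

\begin{proposition}\label{cost}
Let $\Sigma\subset C^2(\R_+)$ and $1<R<\kappa(\Sigma)$. There is a constant $C=C(\Sigma,R)$ with the following property. Let $\delta,\eps\in(0,1]$, and let $\mathcal C$ be a threshold circuit with $d$ layers and margin $\delta$ on $X$. Then some $\Sigma$-network, no wider than $\mathcal C$ and of depth at most
\[
C\big(d\log(2/\delta)+\log(2/\eps)\big),
\]
approximates $R^{-1}\one+(1-R^{-1})\mathcal C$ on $X$ with error at most $\eps$ in every coordinate.
\end{proposition}
\begin{proof}
In the first $d-1$ layers, replace the threshold function by $\psi_n$ with $n=\lceil C_0\log(8/\delta^2)\rceil$. If the inputs of a gate are correct to within $\delta/2$, then its argument has the correct sign and absolute value at least $\delta/2$. By \eqref{rate}, its output is again correct to within $\delta/2$.

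The network $H$ of Lemma \ref{amplifier} is Lipschitz on $[\alpha,\beta]$, with a constant depending only on $\Sigma$ and $R$. So in the last layer we can use $\psi_{n'}$ with $n'=O(\log(2/(\delta\eps)))$ and then apply $H$ to each represented output. Lemma \ref{gates} and Fact \ref{smooth} give the required network.
\end{proof}

\begin{remark}
The term $\log(1/\delta)$ cannot be avoided, even for one gate and unlimited width. Suppose that $|t\sigma'(t)|\le L\sigma(t)$ for all $\sigma\in\Sigma$ and $t>0$, where $L>1$. This holds for Swish, Mish, and GELU. A layer then maps inputs that agree up to a factor $\rho$ to outputs that agree up to a factor $\rho^L$. If $\delta<1/2$ and a scalar network of depth $n$ has $T(\frac12+\delta)\ge R_0T(\frac12-\delta)>0$ for a fixed $R_0>1$, then
\[
L^n\log\frac{1+2\delta}{1-2\delta}\ge\log R_0,\qquad\text{so}\qquad n\ge\frac{\log(1/\delta)}{\log L}-O(1)\quad\text{as }\delta\to0 .
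\]
In particular, Corollary \ref{swish} fails at every fixed depth. With negative biases, three hidden layers of threshold units suffice \cite{MR}.
\end{remark}

\section{Applications}\label{app}

\subsection{Multistability and nonlinear Perron-Frobenius theory}

A \emph{trap} of a continuous mapping $T\colon\R^k_+\to\R^k_+$ is a box $[u,v]=\{x:u\le x\le v\}$, with $0\ll u\ll v$, that $T$ maps into its interior. A trap contains a fixed point by Brouwer's theorem, and it survives small perturbations of $T$. Disjoint traps thus express multistability without any assumption of differentiability.

Uniqueness results for stable fixed points are well known for nonexpansive mappings \cite{LN} and for convex monotonic mappings \cite{AGL}, and the first part of the next theorem is in that tradition. The second part is a converse: no other hypothesis on the activation functions excludes multistability. It differs from the recent result in \cite{Avram}, where the matrices are given and the nonlinearity is constructed.

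\begin{theorem}\label{traps}
Write $\kappa=\kappa(\Sigma)$.
\begin{enumerate}
\item If $\kappa=1$, then no $\Sigma$-network has two disjoint traps.
\item If $\kappa>1$, $X\subset(1/\kappa,1)^k$ is finite, and $\delta>0$ is small enough, then some $\Sigma$-network has $[x-\delta\one,x+\delta\one]$ as a trap for every $x\in X$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $B=[u,v]$ and $B'=[u',v']$ be traps of $T$. By Lemma \ref{inherit}, there are two cases.

Suppose that $T$ is $p$-convex. The path $z_\lambda=M_{p,\lambda}(v,v')$, with $z_0=v$ and $z_1=v'$, satisfies $T(z_\lambda)\ll z_\lambda$. The set of $\lambda\in[0,1]$ with $u\le z_\lambda$ is closed and contains $0$. It is also open, because $u\le z_\lambda$ implies $u\le T(u)\le T(z_\lambda)\ll z_\lambda$. Hence $u\le v'$, and symmetrically $u'\le v$. So $\max\{u,u'\}\in B\cap B'$.

Suppose that $T$ is weakly scalable at every $\rho$. Since $T(u)\gg0$, it maps positive vectors to positive vectors, and it is nonexpansive for $d_T$. By compactness, the closed $\gamma$-neighborhood of $T(B)$ lies in $B$ for some $\gamma>0$. Hence $d_T(T(y),B)\le\max\{d_T(y,B)-\gamma,0\}$ for all $y\gg0$. An orbit that starts in $B'$ stays in $B'$ and eventually enters $B$.

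2) For small $\delta$, there is a continuous nondecreasing $\phi\colon[0,1]\to[1/\kappa,1]$ that equals $a$ on $[a-\delta,a+\delta]$ for each coordinate $a$ of each point of $X$. By Theorem \ref{main}, approximate $x\mapsto(\phi(x_1),\dots,\phi(x_k))$ with error less than $\delta$.
\end{proof}

\subsection{Autoencoders}

An \emph{autoencoder with bottleneck $l$} is a composition $D\circ E$ of $\Sigma$-networks $E\colon\R^k_+\to\R^l_+$ and $D\colon\R^l_+\to\R^k_+$. The inputs that it reconstructs well are its approximate fixed points, whose description was posed as a problem in \cite{PCG}. For universal monotonic activation functions, the answer for finite sets is given by the order dimension of Dushnik and Miller \cite{DM}.

\begin{corollary}\label{order}
Let $\Sigma$ consist of nondecreasing functions, with $\kappa(\Sigma)=\infty$. A finite set $X\subset\R^k_+$ can be reconstructed with arbitrarily small error through a bottleneck $l$ if and only if $(X,\le)$ is order isomorphic to a subset of $\R^l$.
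\end{corollary}
\begin{proof}
Translate the subset into $\R^l_+$. By Fact \ref{extend}, the isomorphism and its inverse extend to continuous nonnegative monotonic mappings, and Theorem \ref{main} approximates both. Conversely, let the error in each coordinate be less than half of every nonzero difference $|x_i-y_i|$ with $x,y\in X$. Then $E(x)\le E(y)$ implies $D(E(x))\le D(E(y))$, and hence $x\le y$. So $E$ is an order isomorphism of $X$ onto its image.
\end{proof}

In the weakly scalable class the situation is very different: accurate reconstruction gains little from a nonlinear encoder. We first bound the increments of a network by a single matrix.

\begin{lemma}\label{majorant}
Let $T$ be a network with $(A_{0,1,2})$-activation functions, and let $w\gg0$. There is a nonnegative matrix $P$ such that $Pw\le T(w)$ and
\[
0\le T(y)-T(x)\le P(y-x)\qquad\text{whenever }w\le x\le y .
\]
\end{lemma}
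\begin{proof}
Consider a neuron that receives the value $t_0$ when the input is $w$. If $t_0>0$, then for $t_0\le s\le t$,
\[
0\le\sigma(t)-\sigma(s)\le\frac{\sigma(s)}{s}(t-s)\le\frac{\sigma(t_0)}{t_0}(t-s),
\]
and we give the neuron the slope $\sigma(t_0)/t_0$. If $t_0=0$, the neuron receives $0$ for every input, because every input lies below a multiple of $w$. We then give it the slope $0$. Let $P$ be the linear mapping obtained by deleting all biases and replacing each activation function by multiplication by its slope. Both inequalities follow by induction over the layers.
\end{proof}

\begin{theorem}\label{affine}
Let $\Sigma$ consist of $(A_{0,1,2})$-functions and contain the identity. Let $X\subset[1,R]^k$ be nonempty, with $R<\infty$, and let $\eps>0$. Suppose that an autoencoder with bottleneck $l$ satisfies $d_T(D(E(x)),x)\le\eps$ on $X$. Then there are an affine mapping $A\colon\R^k_+\to\R^l_+$ with nonnegative coefficients and a $\Sigma$-network $D'$ such that
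\[
d_T(D'(A(x)),x)\le\sqrt{2R\eps}+2\eps\qquad(x\in X).
\]
The bound does not depend on $k$, $l$, or the depth and width of $E$ and $D$.
\end{theorem}
\begin{proof}
Multiply $D$ by $\exp\eps$ and put $\lambda=\exp(2\eps)$, so that $x\le D(E(x))\le\lambda x$ on $X$. Let $w$ be the coordinatewise infimum of $X$, and let $v=E(w)$. Then $w\le x\le Rw$ on $X$. Monotonicity gives $D(v)\le\lambda x$ for all $x\in X$, so $D(v)\le\lambda w$. A coordinate of $E$ that vanishes at $w$ vanishes identically and can be discarded, so we may assume $v\gg0$.

Lemma \ref{majorant} gives a matrix $P$ for $E$ at $w$ and a matrix $Q$ for $D$ at $v$. Put
\[
A(x)=v+P(x-w),\qquad K=PQ,\qquad S=E\circ D .
\]
The bias $v-Pw$ of $A$ is nonnegative, and $Kv\le PD(v)\le\lambda v$.

Fix $x\in X$. Let $z=E(x)$ and $d=A(x)-z$, so that $v\le z\le Rv$ and $d\ge0$. We have $x-w\le D(z)-w\le Q(z-v)+(\lambda-1)w$. Applying $P$ gives
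\begin{equation}\label{defect}
d\le(K-I)(z-v)+(\lambda-1)v .
\end{equation}
Next, $z\le S(z)\le\lambda z$, and hence $z\le S^j(z)\le\lambda^jz$. If $z\le y\le y'$, then $D(y)\ge x\ge w$, so $S(y')-S(y)\le K(y'-y)$. By induction,
\[
z\le S^j(A(x))\le\lambda^jz+K^jd .
\]
The bound \eqref{defect} telescopes when summed:
\[
\sum_{j=0}^{n-1}K^jd\le K^n(z-v)+(\lambda^n-1)v\le R\lambda^nv\le R\lambda^nz .
\]
Thus $\hat z=\frac1n\sum_{j=0}^{n-1}S^j(A(x))$ satisfies $z\le\hat z\le\lambda^n(1+R/n)z$. Consequently,
\[
x\le D(\hat z)\le\exp(2\eta)\,x,\qquad\text{where }\eta=(n+1)\eps+\frac{R}{2n}.
\]
Since $\Sigma$ contains the identity, $D'=\exp(-\eta)\,D\circ\frac1n\sum_{j=0}^{n-1}S^j$ is a $\Sigma$-network. Its error is at most $\eta$, and $n=\lceil\sqrt{R/(2\eps)}\rceil$ gives the stated bound.
\end{proof}

\begin{example}
Let $X$ consist of $\one\in\R^k$ and the $k$ vectors obtained from it by raising one coordinate to $2$. This is an antichain with a least element added, so it embeds in $\R^2$. By Corollary \ref{order}, Swish autoencoders reconstruct it to any accuracy with $l=2$.

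Now suppose that an autoencoder with $(A_{0,1,2})$-activation functions has error at most $\eps$ on $X$ in every coordinate. Take $P$ and $Q$ from Lemma \ref{majorant} at $\one$ and $E(\one)$, discarding zero coordinates as above. The nonnegative matrix $QP$ has rank at most $l$, diagonal entries at least $1-2\eps$, and row sums at most $1+\eps$. Comparing its trace with its eigenvalues gives
\[
l\ge k\,\frac{1-2\eps}{1+\eps}.
\]
So hyperbolic tangent or ReLU networks with nonnegative weights and biases achieve almost no compression of $X$, whatever their depth.
\end{example}

\section{Future research directions}\label{frd}

When $\kappa(\Sigma)$ is finite, Theorem \ref{main} gives the largest range on which all monotonic targets can be approximated, but it does not describe every individual limit of $\Sigma$-networks. It would be useful to have such a description, and to know which activation functions are universal at bounded depth. We also do not know whether the square root in Theorem \ref{affine} is optimal.

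Our results concern representation. The gates of Lemma \ref{gates} operate near a repelling fixed point, and we have not studied their tolerance to hardware noise or whether training finds them.

\section{Conclusion}

Networks with nonnegative weights and biases fail to be universal for monotonic mappings for exactly two reasons: weak scalability at a common factor, and convexity with respect to a common power mean. Otherwise a repelling fixed point can do the work of a negative bias. The fixed point restrictions found in \cite{PCG} therefore come from the choice of activation functions together with nonnegativity, and changing the activation function alone can remove them.

\appendix

\section{Known results}

We use Brouwer's fixed point theorem, and Sard's theorem in the form that the critical values of a $C^1$ function of one variable have measure zero. We also use the following one-sided form of McShane's extension formula \cite{McShane}, which is verified by substitution and applied to each output coordinate.

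\begin{fact}\label{extend}
Let $\emptyset\ne Y\subset\R^n$, and let $f\colon Y\to[a,b]$ satisfy $f(y)-f(z)\le L\|(y-z)_+\|_\infty$ for all $y,z\in Y$. Then
\[
F(z)=\max\Big\{a,\ \sup_{y\in Y}\big(f(y)-L\|(y-z)_+\|_\infty\big)\Big\}
\]
is a continuous monotonic extension of $f$ to $\R^n$ with values in $[a,b]$. Every monotonic function on a finite set satisfies the hypothesis for some $L$.
\end{fact}

\section{Proof of Lemma \ref{inherit}}\label{pinherit}

\begin{proof}
1) An affine mapping $A$ with nonnegative coefficients preserves the relation $x\le\rho y$. So the symmetric relation in Definition \ref{props} is preserved by each layer. For $p\in[0,1]$, the mean $M_{p,\lambda}$ is concave and positively homogeneous on $\R^2_+$, hence superadditive, and $M_{p,\lambda}(b,b)=b$. Thus $A(M_{p,\lambda}(x,y))\le M_{p,\lambda}(A(x),A(y))$, so $A$ is $p$-convex. By monotonicity, compositions of $p$-convex mappings are $p$-convex.

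2) Only one implication needs proof. Suppose that $\Sigma$ is weakly scalable at factors $\rho_j\to1$. Let $\rho>1$, and let $s,t>0$ satisfy $1/\rho\le s/t\le\rho$. Let $n_j$ be the least integer with $\rho_j^{n_j}\ge\rho$. Joining $t$ to $s$ by a geometric progression with $n_j$ steps gives $\sigma(s)\le\rho_j^{n_j}\sigma(t)$, and $\rho_j^{n_j}\to\rho$. The case $s=t=0$ is trivial.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGL} M. Akian, S. Gaubert, and B. Lemmens. Stability and convergence in discrete convex monotone dynamical systems. \emph{J. Fixed Point Theory Appl.}, 9, 2011.
\bibitem{Avram} F. Avram. Threshold networks: global convergence, arbitrary multistability, and cusp bifurcations. arXiv:2611.41786, 2026.
\bibitem{Becker} M. Becker et al. Activation functions in non-negative neural networks. NeurIPS workshop paper, 2023.
\bibitem{CGP} G. C. Calafiore, S. Gaubert, and C. Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 31, 2020.
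\bibitem{DV} H. Daniels and M. Velikova. Monotone and partially monotone neural networks. \emph{IEEE Trans. Neural Netw.}, 21, 2010.
\bibitem{DM} B. Dushnik and E. W. Miller. Partially ordered sets. \emph{Amer. J. Math.}, 63, 1941.
\bibitem{Kendall} J. Kendall, R. Pantone, K. Manickavasagam, Y. Bengio, and B. Scellier. Training end-to-end analog neural networks with equilibrium propagation. arXiv:2006.01981, 2020.
\bibitem{Lee} D. D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. \emph{Nature}, 401, 1999.
\bibitem{LN} B. Lemmens and R. Nussbaum. \emph{Nonlinear Perron-Frobenius Theory}. Cambridge University Press, 2012.
\bibitem{Leshno} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
\bibitem{McShane} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
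\bibitem{MR} D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275, 2022.
\bibitem{vN} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.
\bibitem{NP} C. P. Niculescu and L.-E. Persson. \emph{Convex Functions and Their Applications}. Springer, 2006.
\bibitem{PCG} T. J. Piotrowski, R. L. G. Cavalcante, and M. Gabor. Fixed points of nonnegative neural networks. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2106.16239.
\bibitem{Sartor} D. Sartor, A. Sinigaglia, and G. A. Susto. Advancing constrained monotonic neural networks: achieving universal approximation beyond bounded activations. \emph{ICML}, 2025. arXiv:2505.02537.
\bibitem{Valiant} L. G. Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 5, 1984.
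\bibitem{Wang} Q. Wang et al. Why do networks have inhibitory/negative connections? arXiv:2208.03211, 2022.
\end{thebibliography}

\end{document}
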